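# BLACK-BOX LOWER BOUNDS FOR COST SCALING OF SUBMODULAR FLOWS

Claude

*Autonomous unpublished manuscript*

> Cunningham and Frank solve a submodular flow problem with $K$-digit costs in about $K$ phases, each using about one maximal submodular flow calculation per arrow. We show that neither factor can be removed by a method which learns the submodular function only from a black-box solver for subproblems. Let there be $n$ nodes, let each subproblem use a bounded number of copies of the function, and allow polynomially many subproblems per round. If the subproblems have polynomial size and polynomially bounded integer costs, then $\Omega(K/\log n)$ rounds are needed, for $K$ up to a constant times $n/\log n$. If they are maximal submodular flow problems, then $\Omega(n/\log^2 n)$ rounds are needed even when the original costs are at most $n$. Both bounds hold for a more general oracle, for which the first is tight up to a constant and the second up to logarithmic factors. They apply to randomized methods and to forests. The hard functions take exponentially large values, and the solver is free to choose among optimal flows.

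**1. Introduction.** In [6] Cunningham and Frank solved the submodular flow problem of Edmonds and Giles [9] by scaling the costs. If the costs have $K$ binary digits and the arrow-set is $E$, their algorithm makes $O(K|E|)$ maximal submodular flow calculations, each on a face of the original polyhedron. Iwata, McCormick and Shigeno [14] later replaced the factor $|E|$ in this scheme by the number $n$ of nodes. The dependence on $K$ can be traded for further powers of $n$, by preprocessing the costs [11] or by solving a sequence of problems with rounded costs [12]. For matroid intersection there are related reductions to the unweighted problem [13], some of which use several copies of the matroids [7].

The purpose of this paper is to find out how many subproblems such a method needs. We use an oracle with two parameters, the *width* $q$ and the *range* $R$. One call solves any submodular flow problem formed from faces of $q$ copies of the given function, on any digraph and with any bounds, if the absolute values of its integer costs sum to at most $R-2$. In particular, a maximal submodular flow calculation has range 3. Computation between calls is free.

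Suppose that $q$ is fixed, and that $R$ and the number of calls per round are polynomial in $n$. We prove two lower bounds.

(a) With $K$-digit costs, $\Omega(K/\log n)$ rounds are needed, for $K$ up to a constant times $n/\log n$. Scaling attains this bound when $R\ge n^2$ and $K\ge\log n$. So even a solver for all problems with polynomially bounded costs saves only a logarithmic factor in the number of phases.

(b) With costs at most $n$ and with $R\le n$, $\Omega(n/(R\log^2 n))$ rounds are needed. On our examples, scaling uses $O((n/R)\log n)$.

If maximal submodular flows are computed one at a time, the bound in (b) improves to $\Omega(n/(\log n\log\log n))$, against the $O(n\log n)$ of [6]. With costs of $O(n)$ digits it improves to $\Omega(n)$. The examples are forests, and hence weighted polymatroid intersection problems. We treat the factors $K$ and $|E|$ separately and do not show that their product is necessary.

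The closest published lower bounds that we know concern weaker oracles. Minimizing a submodular function takes $\Omega(n)$ subgradients [5]. It also takes $\Omega(n/\log n)$ rounds of polynomially many evaluations, as Chakrabarty, Graur, Jiang and Sidford [4] showed, improving on [3]. In our model that problem takes one call. Exact iteration counts are known for particular steepest descent methods [16]. There are also lower bounds for oracles which minimize a general convex function near a given point [1], [2], but the functions used there do not come from submodular flows.

We borrow three ideas. Hiding one submodular function inside another comes from [4], and our Lemma 5 is a variant of the building block of that paper. Revealing a random instance round by round goes back to Nemirovski [17]. Comparing two minimizers by translating one of them is standard in proximity proofs [15].

The plan of the proof is as follows. The optimal potential of our example encodes a sequence of secret sets. Each secret can be detected only within one interval of potential values. Arrows copy it to a second interval of the same length, where it gives access to later secrets. A subproblem may connect the nodes in any other way. We show, however, that with high probability its optimal potential exhibits a secret on no more levels than it uses to detect it. We then arrange the intervals so that a potential of small range soon runs out of levels.

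Throughout, $G=(V,E)$ is a digraph with $n$ nodes, and logarithms are to base 2. For $x\in\mathbb R^E$, $\lambda_x(v)$ is the flow into $v$ minus the flow out of $v$. The function $b:2^V\to\mathbb R$ is submodular on all pairs of sets, and $b(\emptyset)=b(V)=0$. Put
$$B(b)=\{z\in\mathbb R^V: z(V)=0,\ z(X)\le b(X)\text{ for }X\subseteq V\}.$$
The *level sets* of $p\in\mathbb Z^V$ are the sets $[p\ge\theta]=\{v:p(v)\ge\theta\}$, $\theta\in\mathbb Z$. For a set function $t$ vanishing on $\emptyset$ and $V$, put $\hat t(p)=\sum_\theta t([p\ge\theta])$. By the greedy theorem [8], $\hat b(p)=\max(pz:z\in B(b))$, and $z\in B(b)$ attains the maximum exactly when $z(X)=b(X)$ for all level sets $X$ of $p$. The *slack* of $t$ on $X,Y$ is $t(X)+t(Y)-t(X\cap Y)-t(X\cup Y)$. The symbols $\wedge,\vee$ denote componentwise minimum and maximum, and a scalar added to a vector is added to every component.

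**2. Calls and reductions.** Given integer costs $d$ and bounds $f\le g$, possibly infinite, the optimal submodular flow problem is
$$\max dx\quad\text{subject to}\quad \lambda_x\in B(b);\quad f\le x\le g. \tag{1}$$
Put
$$H_G(\pi)=\sum_{uv\in E}\sup\big((d(uv)+\pi(u)-\pi(v))\xi: f(uv)\le\xi\le g(uv)\big).$$
By [6, §§3–4], if (1) has an optimum, its value is
$$\min(\hat b(\pi)+H_G(\pi):\pi\in\mathbb Z^V). \tag{2}$$
We call a minimizer of (2) an *optimal potential*.

A function $H$ on integer vectors, with values in $\mathbb R\cup\{+\infty\}$, is *$L^\natural$-convex* if its domain $\{p:H(p)<\infty\}$ is nonempty and
$$H(p)+H(p')\ge H(p\wedge(p'+\ell))+H((p-\ell)\vee p')\quad\text{for all } p,p' \text{ and all integers }\ell\ge0. \tag{3}$$
We use the following facts from [15, Chapters 7 and 8]. The function $\hat b$ is $L^\natural$-convex, and so is a convex function of one coordinate or of the difference of two. Sums and partial minima preserve the property, provided that the result is somewhere finite and nowhere $-\infty$. A point of the domain is a minimizer if adding or subtracting a $(0,1)$ vector never improves it. Finally, if $H_1,H_2$ are $L^\natural$-convex, their domains meet, and $H_1+H_2\ge0$, then some affine function lies between $-H_2$ and $H_1$.

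A *call of width $q$ and range $R$* is an $L^\natural$-convex function $H$ of $p=(p_1,\dots,p_q)\in(\mathbb Z^V)^q$ whose domain lies in some integer box $a\le p\le a+R$. The corner $a$ is arbitrary. An *answer* consists of

(i) the minimum value $\mu$ of $\sum_c\hat b(p_c)+H(p)$;

(ii) the first minimizer, in a linear order supplied with the call;

(iii) a *certificate* $z\in B(b)^q$ such that $zp+H(p)\ge\mu$ for all $p$.

A certificate exists. Indeed, some affine function $zp+\eta$ lies between $\mu-H(p)$ and $\sum_c\hat b(p_c)$, and positive homogeneity of $\hat b$ gives $\eta\le0$ and $z\in B(b)^q$.

A call of width and range 1 can evaluate $b$, or minimize $b$ plus any known submodular function. In particular, it can do the work of the oracle of [6]. The next result shows that calls also solve flow problems.

PROPOSITION 1. *Let $G'$ be a digraph whose nodes include $q$ disjoint copies of $V$. Let it have arbitrary bounds, and integer costs $d'$ with $\sum_e|d'(e)|\le R-2$. Require $\lambda_x$ to lie, on the $c$th copy, in the face of $B(b)$ on which a given chain $\mathcal B_c$ is tight, and to vanish on the remaining nodes. If this problem has an optimum, one call of width $q$ and range $R$ yields an optimal flow and an optimal potential.*

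PROOF. The problem has the form (1), by [6, Theorems 2 and 6]. Let $\mu'$ be its value. For a fixed optimal flow, the optimality criteria [6, (4)] are difference constraints on the potential, with right-hand sides $0$ and $\pm d'(e)$. Shortest path distances therefore give an optimal potential $\pi^0$ with $1\le\pi^0\le R-1$.

Put $a_c(v)=(R+1)|\{B\in\mathcal B_c:v\in B\}|$. For $\pi$ defined on the copies, with $0\le\pi\le R$, let $H(a+\pi)$ be the minimum of $H_{G'}$ over the integer extensions of $\pi$. Put $H=+\infty$ elsewhere. Every member of $\mathcal B_c$ is a level set of $a_c+\pi_c$. Hence $\hat b(a_c+\pi_c)-\hat b(a_c)$ is the maximum of $\pi_cz_c$ over the $c$th face. Up to a constant, then, the call minimizes the dual objective of the given problem, and it yields an optimal potential.

The inequality in (iii) must be an equation at the minimizer, so each $z_c$ lies in its face. Extend $z$ by zeros. Then $z\pi+H_{G'}(\pi)\ge\mu'$ for $0\le\pi\le R$, with equality at $\pi^0$. Thus $\pi^0$ is a local, and hence a global, minimizer of $z\pi+H_{G'}(\pi)$. This is the dual objective of the ordinary network flow problem on $G'$ with $\lambda_x=z$. That problem therefore has value $\mu'$, and it can be solved without reference to $b$. ∎

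A *$(q,Q,R)$-reduction* is an algorithm, possibly randomized, which knows $G,f,g,d$ and has access to $b$ only through calls of width $q$ and range $R$. In each *round* it submits at most $Q$ calls and then receives the answers. It must output the value of (1) with probability at least $2/3$. This is required for every integer-valued $b$ for which the optimum exists, and for every valid choice of certificates. An algorithm which finds an optimal flow can, of course, also output its value.

Scaling gives the following upper bounds.

PROPOSITION 2. *If $|d(e)|\le2^K$ for all $e$, where $K\ge1$, there is a $(1,1,R)$-reduction with $O(K\lceil|E|/R\rceil)$ rounds. If $R\ge4|E|$, there is one with $O(1+K/\log(R/|E|))$ rounds.*

PROOF. In [6, §5], after a transformation which at most doubles the number of arrows, $d$ is reached from $0$ in $O(K)$ phases. A phase doubles the costs and then makes at most $2|E|$ unit changes. Every intermediate problem has an optimum.

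Doubling the costs doubles an optimal potential. A unit change alters it by a $(0,1)$ vector, apart from an additive constant. So $R$ unit changes can be handled by one call, in which $H$ is the current $H_G$ restricted to a box. Likewise, if $\pi$ is optimal, then $j$ phases later some optimal potential lies between $2^j\pi$ and $2^j\pi+2^{j+1}|E|$. So one call handles $\lfloor\log(R/(2|E|))\rfloor$ phases. ∎

Our main results are the next two theorems. In both, $C$ is a sufficiently large absolute constant, all other parameters are positive integers, and every arrow has bounds $-\infty,+\infty$.

THEOREM 3. *Suppose that $2^K\ge2q^2$ and*
$$n\ge CKq^2(q\log 2R+\log Q).$$
*There is a directed forest on $n$ nodes, with integer costs of absolute value at most $2^K$, on which every $(q,Q,R)$-reduction needs at least $K/(32\log 2qR)$ rounds in the worst case.*

THEOREM 4. *Suppose that*
$$n\ge CLq^2(\log 4L)(q\log 2R+\log Q+\log\log 4L).$$
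*There is a directed forest on $n$ nodes, with integer costs of absolute value at most $4qL\le n$, on which every $(q,Q,R)$-reduction needs at least $L/(8R)$ rounds in the worst case.*

Statements (a) and (b) of §1 follow from these theorems and Proposition 2. The bounds for maximal submodular flows computed one at a time are the case $Q=1$, $R=3$.

**3. The examples.** A *window* is an interval $J=[\alpha,\beta]$ with integer ends $\alpha<\beta$. Its *length* is $|J|=\beta-\alpha$, and its *levels* are the integers $\theta$ with $\alpha<\theta\le\beta$. A *link* is an ordered pair of windows of equal length.

A *schedule* consists of windows $[0,D]=W_0\supseteq W_1\supseteq\dots\supseteq W_L$ and a sequence of links $(J_i,J_i')$. The links are divided into $L$ consecutive nonempty *stages*, each with at most $r$ links. Let $i(k)$ be the last index in stage $k$, and put $i(0)=0$. We require that
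$$J_i,J_i'\subseteq W_{k-1}\ \text{ for $i$ in stage $k$},\qquad W_k\subseteq J'_{i(k)}. \tag{4}$$
Let $\Lambda$ be the set of ends of all these windows. From now on we consider only windows with ends in $\Lambda$. The schedules will be chosen in §5, and an integer $m\ge144$ will be fixed in §4.

The digraph has a node $o_t$ for each $t\in\Lambda$, and an arrow $o_0o_t$ of cost $t$ for each $t\ne0$. For each link $(J_i,J_i')=([\alpha,\beta],[\alpha',\beta'])$ it has two further sets $P_i,P_i'$ of $m$ nodes each. These are matched by arrows from $P_i$ to $P_i'$ of cost $\alpha'-\alpha$. So far there are at most $3mrL$ nodes. We bring the number up to $n$ by joining new nodes to $o_0$ with arrows of cost $0$. The result is a forest with $|d(e)|\le D$.

For each link choose a *secret* $S_i\subseteq P_i$, uniformly and independently. Let $S_i'\subseteq P_i'$ be the set matched to $S_i$. Define a potential $\pi$ by $\pi(o_t)=t$, by $\pi=0$ on the added nodes, and by
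$$\pi=\beta\text{ on }S_i,\quad \pi=\alpha\text{ on }P_i\setminus S_i,\quad \pi=\beta'\text{ on }S_i',\quad \pi=\alpha'\text{ on }P_i'\setminus S_i'.$$
Then $\pi(v)-\pi(u)=d(uv)$ for every arrow $uv$. We shall construct $b$ so that $\pi$ is optimal.

For disjoint $T,U,M\subseteq V$, let $\mathcal I=\{X:T\subseteq X,\ X\cap U=\emptyset\}$. The *gate* of $\mathcal I$ over $M$ is the function
$$\Phi(X)=\mathbf 1(T\not\subseteq X)\,(1+|X\cap M|)+\mathbf 1(X\cap U\ne\emptyset)\,(1+|M\setminus X|).$$

LEMMA 5. *Let $\varphi:\mathcal I\to[0,1]$ be submodular and depend only on $X\cap M$. Extend it by $0$ outside $\mathcal I$. Then $\Phi+\varphi$ is submodular.*

PROOF. Consider the slack on $X,Y$ of the first summand of $\Phi$. It is $0$ if both sets contain $T$, or if $X\cup Y$ does not. It is $|(Y\setminus X)\cap M|$ if $X$ contains $T$ and $Y$ does not. It is at least $1$ if $X\cup Y$ contains $T$ but neither set does. So this summand is submodular. By complementation, so is the other.

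Since $\varphi\ge0$, its slack is nonnegative unless $X\cap Y$ or $X\cup Y$ lies in $\mathcal I$. If both do, then so do $X$ and $Y$, and the slack is again nonnegative. By symmetry, suppose that only $X\cup Y$ does. Then $X$ and $Y$ avoid $U$, and the slack of $\varphi$ is at least $-1$. By the cases above, the slack of $\Phi$ is at least $1$ unless one of the sets, say $X$, lies in $\mathcal I$ and $(Y\setminus X)\cap M=\emptyset$. In that case $\varphi(X\cup Y)=\varphi(X)$, and the slack of $\varphi$ is $0$. ∎

Let $V_i$ be the set of nodes which lie in no $P_j\cup P_j'$ with $j>i$. For a window $J=[\alpha,\beta]$, let $\mathcal I_i(J)$ be the family $\mathcal I$ determined by
$$T=\{v\in V_i:\pi(v)\ge\beta\},\qquad U=\{v\in V_i:\pi(v)\le\alpha\}.$$
Here $o_\beta\in T$ and $o_\alpha\in U$. The family depends only on $S_1,\dots,S_i$, and it shrinks when $i$ increases or $J$ shrinks. Put $\mathcal A_k=\mathcal I_{i(k)}(W_k)$. Then $\mathcal A_0\supseteq\dots\supseteq\mathcal A_L$. Write $\mathbf 1_k$ for the indicator function of $\mathcal A_k$.

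We use three kinds of functions.

(i) $\Phi_k$ is the gate of $\mathcal A_k$ over $V\setminus(T\cup U)$, where $T,U$ are the sets defining $\mathcal A_k$.

(ii) $\rho_i(X)=|(X\cap P_i)\triangle S_i|$ for $X\in\mathcal I_{i-1}(J_i)$. Elsewhere $\rho_i$ is $m$ times the gate of $\mathcal I_{i-1}(J_i)$ over $P_i$.

(iii) $\sigma_i(X)=|X\cap P_i'|\cdot|P_i'\setminus X|$.

All take integer values in $[0,n^2]$. The first two kinds are submodular by Lemma 5. The slack of $\sigma_i$ on $X,Y$ is $2|(X\setminus Y)\cap P_i'|\cdot|(Y\setminus X)\cap P_i'|$.

Form a list of *terms*, beginning with $\Phi_0-1$. For $k=1,\dots,L$, append $\mathbf 1_{k-1}\rho_i$ and $\mathbf 1_{k-1}\sigma_i$ for each link $i$ of stage $k$ in turn, and then append $\mathbf 1_{k-1}\Phi_k$. Give the last term weight $1$, and every other term $N$ times the weight of its successor, where
$$N=2qRDn^3.$$
Let $b$ be the weighted sum of all the terms. Let $b_k$ be the partial sum ending with the term containing $\Phi_k$, so that $b_L=b$.

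LEMMA 6. *Every partial sum is submodular and vanishes on $\emptyset$ and $V$. The function $b_k$ depends only on the secrets of the first $k$ stages. Moreover $b_k\le b$, with equality outside $\mathcal A_k$.*

PROOF. We have $\Phi_0(\emptyset)=\Phi_0(V)=1$ and $\emptyset,V\notin\mathcal A_0$. The terms after the one containing $\Phi_k$ are nonnegative and vanish outside $\mathcal A_k$. So only submodularity needs proof.

Fix a partial sum. For each $\Phi_k$ occurring in it, let $\varphi_k$ be the weighted sum of its later terms, divided by the weight of $\Phi_k$. Then $0\le\varphi_k\le n^2/(N-1)\le1$. On $\mathcal A_k$, the function $\varphi_k$ is a nonnegative combination of functions $\rho_i,\sigma_i$ and, if $\Phi_{k+1}$ occurs, of $\Phi_{k+1}+\varphi_{k+1}$. Lemma 5 and downward induction show that each $\Phi_k+\varphi_k$ is submodular. The case $k=0$ gives the result. ∎

LEMMA 7. *Problem (1) has an optimum, and its value is*
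$$\gamma_0+\sum_i\omega_i|J_i|\,|S_i|\,(m-|S_i|),$$
*where $\omega_i$ is the weight of the term containing $\sigma_i$, and $\gamma_0$ does not depend on the secrets.*

PROOF. Since all bounds are infinite, the feasibility theorem of [10] says that (1) is feasible if $b(X)\ge0$ for every set $X$ which no arrow enters or leaves. Such a set contains both or neither of $o_0,o_D$. Thus $X\notin\mathcal A_0$, $\Phi_0(X)\ge1$, and $b(X)\ge0$. Also $dx=\pi\lambda_x\le\hat b(\pi)$ for feasible $x$. So the optimum exists.

By (2), its value is the minimum of $\hat b(\pi')$ over integer $\pi'$ with $\pi'(v)-\pi'(u)=d(uv)$ on all arrows. Take a minimizer with $\pi'(o_0)=0$, so that $\pi'=\pi$ on $V_0$. For each term $t$ other than the first, only the levels of $W_0$ contribute to $\hat t(\pi')$ and $\hat t(\pi)$. These values are therefore integers in $[0,Dn^2]$. By the choice of $N$, the list of values $\hat t(\pi')$ is lexicographically no greater than the list of values $\hat t(\pi)$.

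We go through the terms in order and show that the two lists agree. We maintain that $\pi'=\pi$ on $V_i$ and that $\pi'(v)\in W_k$ for $v\notin V_i$, where $\rho_i$ and $\Phi_k$ are the last functions of their kinds already passed. In particular, in stage $k$ the factor $\mathbf 1_{k-1}$ selects exactly the levels of $W_{k-1}$ for both potentials.

Consider $\Phi_k$. For both potentials it is $0$ at the levels of $W_k$ and at least $1$ at all other levels. For $\pi$ it equals $1$ at all other levels, by (4). Hence the same is true of $\pi'$ at the levels which contribute, namely those of $W_{k-1}$, or all levels if $k=0$. This forces $\pi'(v)\in W_k$ for $v\notin V_{i(k)}$.

Consider $\rho_i$ in stage $k$. At each level of $W_{k-1}$, its value is the same function of $X\cap P_i$ for both potentials. This function has a unique minimizer: $\emptyset$ above the levels of $J_i$, $S_i$ at those levels, and $P_i$ below them. These are the sets given by $\pi$, so $\pi'$ gives them too. Thus $\pi'=\pi$ on $P_i$, and hence on $P_i'$. The terms containing $\sigma_i$ then agree as well.

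So $\pi'=\pi$. The values found above for $\Phi_k$ and $\rho_i$ do not depend on the secrets. The term containing $\sigma_i$ contributes $\omega_i|S_i|(m-|S_i|)$ at each level of $J_i'$ and nothing elsewhere. ∎

**4. What a call can reveal.** For $p=(p_1,\dots,p_q)$ put
$$\Theta_{c,i}(J)=\{\theta:[p_c\ge\theta]\in\mathcal I_i(J)\},\qquad \ell_i(J)=\max_c|\Theta_{c,i}(J)|.$$
If $T,U$ define $\mathcal I_i(J)$, then $\Theta_{c,i}(J)$ consists of the integers $\theta$ with $\max_Up_c<\theta\le\min_Tp_c$. We say that $p$ *respects* link $i$ if
$$\ell_i(J_i')\le\ell_{i-1}(J_i).$$
For a call $H$, let $p^k$ be the first minimizer of $\sum_c\hat b_k(p_c)+H(p)$. The next lemma is the main step of the proof.

LEMMA 8. *Fix a call $H$, an index $k$, a link $i\le i(k)$, and all secrets except $S_i$. The probability that $p^k$ does not respect link $i$ is at most*
$$\varepsilon=q(m+1)(2m+1)(R+1)^{2q+1}2^{-m}.$$

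PROOF. Write $p^S$ for $p^k$ when $S_i=S$. Let $b^S$ be the partial sum ending with the term containing $\sigma_i$, and put
$$F^S(p)=\sum_c\hat b^S(p_c)+H(p).$$
The family $\mathcal I=\mathcal I_{i-1}(J_i)$ and its defining sets $T,U$ do not depend on $S$. The functions $b^S$ all agree outside $\mathcal I$.

The difference $b_k-b^S$ takes values in $[0,\omega_in^2/(N-1)]$. Two points of the domain of $H$ have different level sets for at most $qnR$ pairs $(c,\theta)$. Hence
$$F^S(p^S)<F^S(p)+\omega_i\quad\text{for all }p. \tag{5}$$

Call $S$ *bad* if $p^S$ does not respect link $i$. To a bad $S$ we attach a *signature*. Its first part consists of the $2q$ numbers
$$u_c=\max_Up^S_c,\qquad t_c=\min_Tp^S_c.$$
These determine $\ell=\ell_{i-1}(J_i)$, and $t_c-u_c\le\ell$ for every $c$. Its second part consists of an index $c^*$ with $|\Theta_{c^*,i}(J_i')|>\ell$, and the largest element $\theta^*$ of that set.

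Each of $u_c,t_c$ takes at most $R+1$ values on the domain of $H$. The number $\theta^*$ is either the minimum of $p^S_{c^*}$ over a fixed subset of $V_{i-1}$, or its value at one of the $2m$ nodes of $P_i\cup P_i'$. So there are at most $q(2m+1)(R+1)^{2q+1}$ signatures. A chain of subsets of $P_i$ has at most $m+1$ members, so it remains to prove the following.

*Claim.* If bad sets $S,\tilde S$ have the same signature, one contains the other.

Suppose not. Put $p=p^S$ and $\tilde p=p^{\tilde S}$, and let
$$p^\wedge=p\wedge(\tilde p+\ell),\qquad p^\vee=(p-\ell)\vee\tilde p.$$
For any $c$ and $\theta$, let $X=[p_c\ge\theta]$ and $Y=[\tilde p_c\ge\theta-\ell]$. Then $X\cap Y=[p_c^\wedge\ge\theta]$ and $X\cup Y=[p_c^\vee\ge\theta-\ell]$. Consider
$$b^S(X)+b^{\tilde S}(Y)-b^S(X\cap Y)-b^{\tilde S}(X\cup Y). \tag{6}$$
If $\theta>t_c$, then $T\not\subseteq X$. So $X$ and $X\cap Y$ lie outside $\mathcal I$, and (6) is the slack of $b^{\tilde S}$. If $\theta\le t_c$, then $\theta-\ell\le u_c$, and $Y$ meets $U$. So $Y$ and $X\cup Y$ lie outside $\mathcal I$, and (6) is the slack of $b^S$. In both cases (6) is nonnegative, by Lemma 6.

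Now take $c=c^*$ and $\theta=\theta^*$, and let $j$ be the stage of link $i$. For both secrets, $\theta^*$ and $\theta^*-\ell$ belong to $\Theta_{c^*,i}(J_i')$. Therefore $X\cap P_i'$ and $Y\cap P_i'$ are the sets matched to $S$ and $\tilde S$, and these are incomparable. By (4), $X,Y\in\mathcal A_{j-1}$. Thus every factor $\mathbf 1_0,\dots,\mathbf 1_{j-1}$ equals $1$ on $X$, $Y$, $X\cap Y$ and $X\cup Y$. Each term of $b^S$ or $b^{\tilde S}$ then has nonnegative slack on $X,Y$, and $\sigma_i$ has slack at least $2$. So here (6) is at least $2\omega_i$.

Summing (6) over $c$ and $\theta$, and adding (3), we obtain
$$F^S(p)+F^{\tilde S}(\tilde p)\ge F^S(p^\wedge)+F^{\tilde S}(p^\vee)+2\omega_i.$$
This contradicts (5). ∎

Put $h_k=\ell_{i(k)}(W_k)$. Thus $h_k=0$ means that no $p_c$ has a level set in $\mathcal A_k$. We say that the schedule has *decay time* $s$ if the following holds for all secrets, all $p$, and all $k$ with $0\le k\le L-s$:
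$$\text{if $h_{k+1}\le R$ and $p$ respects the links of stages $k+2,\dots,k+s$, then $h_{k+s}=0$.} \tag{7}$$
Given such an $s$, let $m$ be the least integer, at least $144$, for which $Q(rs+1)\varepsilon\le1/2$. Then
$$m=O(q\log 2R+\log Qrs). \tag{8}$$

LEMMA 9. *If the schedule has decay time $s$, every $(q,Q,R)$-reduction needs at least $L/(4s)$ rounds on the resulting forest.*

PROOF. We first specify the answers. For a call $H$, let $k(H)$ be the least $k$ such that $h_k=0$ for $p^k$, or $L$ if there is no such $k$. Answer as though the function were $b_{k(H)}$, choosing the certificate by a fixed rule which depends only on $H$ and $b_{k(H)}$.

This answer is valid for $b$. Write $k=k(H)$. By Lemma 6, replacing $b_k$ by $b$ does not decrease the objective anywhere, and does not change it at $p^k$. So the minimum value and the first minimizer are unchanged. The certificate remains valid because $B(b_k)\subseteq B(b)$. Note that, for any $j<L$, the secrets of the first $j$ stages determine whether $k(H)\le j$, and in that case they determine the answer.

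*Claim.* Fix $H$ and the secrets of the first $k\le L-s$ stages. Then $k(H)>k+s$ with probability at most $(rs+1)\varepsilon$.

To see this, take $p=p^{k+s}$ and let $a$ be the corner of the box of $H$. If $h_{k+1}>R$, then for some $c$ and $\theta$ the first and last sets in
$$[p_c\ge\theta+R]\subseteq[a_c\ge\theta]\subseteq[p_c\ge\theta]$$
lie in $\mathcal A_{k+1}$. So does the middle set. By (4), it meets $P_i'$ in exactly $S_i'$, where $i=i(k+1)$. The level sets of the fixed vectors $a_c$ have at most $q(m+1)$ different intersections with $P_i'$. So this event has probability at most $q(m+1)2^{-m}\le\varepsilon$. By Lemma 8, the probability that $p$ fails to respect one of the links in (7) is at most $rs\varepsilon$. The claim follows from (7).

Suppose now that a reduction always stops within $\tau$ rounds. By averaging, we may fix its random choices so that it is correct with probability at least $2/3$ over the secrets. Expose the secrets in blocks of $s$ stages, using at most $\lceil L/s\rceil-1$ blocks. The last stage is then never exposed.

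When $k$ stages have been exposed, we can follow the reduction until it stops or reaches a round containing a call with $k(H)>k$. The calls of that round are determined by the exposed secrets. By the claim and the choice of $m$, the next block takes us past that round with conditional probability at least $1/2$.

Compare this process with the wait for $\tau$ heads in tosses of a fair coin, which has mean $2\tau$. By Markov's inequality, the probability that the blocks run out before the reduction stops is at most $2\tau/\lceil L/s\rceil\le2\tau s/L$.

Otherwise the output is determined without the last secret $S=S_{i(L)}$. Given all the other secrets, Lemma 7 shows that it is correct for at most two values of $|S|$. This has probability at most
$$2\binom m{\lfloor m/2\rfloor}2^{-m}\le 2/\sqrt m\le1/6.$$
Hence $2/3\le2\tau s/L+1/6$, and $\tau\ge L/(4s)$. ∎

**5. Two schedules.** It remains to find schedules with few links and a short decay time. We use two properties of the sets $\Theta_{c,i}(J)$.

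(9a) $\Theta_{c,i}(J)$ can only shrink when $i$ increases or $J$ shrinks.

(9b) If $\theta\in\Theta_{c,i}(J)\cap\Theta_{c,i}(J')$, then $J\cap J'$ is a window and $\theta\in\Theta_{c,i}(J\cap J')$.

The first is immediate. For the second, let $\beta$ be the smaller of the right ends and $\alpha$ the larger of the left ends. The set $[p_c\ge\theta]$ contains every $v\in V_i$ with $\pi(v)\ge\beta$, and no $v\in V_i$ with $\pi(v)\le\alpha$. Since it contains $o_\beta$, we have $\alpha<\beta$.

The *ladder* on windows $I_0,\dots,I_a$ of equal length is the sequence of $2a$ links
$$(I_0,I_1),\dots,(I_{a-1},I_a),\ (I_a,I_{a-1}),\dots,(I_1,I_0).$$
Suppose that these are links $i+1,\dots,i'$ and that $p$ respects them. Going from any $I_j$ up to $I_a$ and then back down, and using (9a), we get
$$\max_j\ell_{i'}(I_j)\le\min_j\ell_i(I_j). \tag{10}$$

PROOF OF THEOREM 3. Put $\Gamma=2q^2$, $L=\lfloor K/\log\Gamma\rfloor$ and $W_k=[0,\Gamma^{L-k}]$. Then $D\le2^K$. Cut $W_{k-1}$ into $\Gamma$ consecutive windows $I_0,\dots,I_{\Gamma-1}$ of equal length, and let stage $k$ be the ladder on these. Since $I_0=W_k$, (4) holds. We may take $r=4q^2$.

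Let $i=i(k-1)$. By (9a) and (9b), for each $c$ the sets $\Theta_{c,i}(I_j)$ are disjoint subsets of $\Theta_{c,i}(W_{k-1})$. Hence $\sum_j\ell_i(I_j)\le qh_{k-1}$. If $p$ respects the links of stage $k$, then (10) gives
$$h_k\le qh_{k-1}/\Gamma=h_{k-1}/(2q).$$
So the schedule has decay time
$$s=2+\left\lfloor\frac{\log R}{\log 2q}\right\rfloor\le\frac{2\log 2qR}{\log 2q}.$$
By (8), $3mrL=O(Kq^2(q\log 2R+\log Q))$, so $n$ nodes suffice. Since $L\ge K/(4\log 2q)$, Lemma 9 gives the stated bound. ∎

For Theorem 4 the costs must stay small, so the windows $W_k$ can shrink only slightly. We use a logarithmic number of groups of ladders, on longer and longer windows, to force the loss of one level in each stage.

PROOF OF THEOREM 4. Put $W_k=[0,(2q+1)(L-k)+1]$. Then $D\le4qL$. Fix a stage $k$ and let $w=|W_{k-1}|$.

Consider the pairs $(\gamma,a)$ with $\gamma\in\{1,2,4,\dots\}$ and $a$ an integer, $2q\le a\le4q$. Order them by decreasing $\gamma$, and for equal $\gamma$ by decreasing $a$. The product $a\gamma$ never increases along this order. If $(\gamma',a')$ immediately precedes $(\gamma,a)$, then
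$$(a'+1)\gamma'=(a+2)\gamma. \tag{11}$$
For each pair with $a\gamma<w$, in order, stage $k$ contains the ladder on
$$I_j=[\,j\gamma,\ w-(a-j)\gamma\,],\qquad j=0,\dots,a.$$
The last pair is $(1,2q)$, and its window $I_0$ contains $W_k$. So (4) holds. Only values $\gamma<2L$ occur, and we may take $r=\lceil24q^2\log 4L\rceil$.

*Claim.* If $p$ respects the links of stage $k$ and $h_{k-1}>0$, then $h_k<h_{k-1}$.

At a time $i$ with $i(k-1)\le i\le i(k)$, call a window $J\subseteq W_{k-1}$ *full for $c$* if $|\Theta_{c,i}(J)|=h_{k-1}$. Call it *full* if it is full for some $c$. By (9a), a window which is full for $c$ has $\Theta_{c,i}(J)=\Theta_{c,i(k-1)}(W_{k-1})$. By (9b), the intersection of two such windows is again a window which is full for $c$. We show by induction that
$$\text{after the ladder of $(\gamma,a)$, every full window is longer than }w-(a+1)\gamma. \tag{12}$$

Just before this ladder, every full window is longer than $w-(a+2)\gamma$. This follows from (11) and induction, except for the first ladder. For that ladder the preceding pair has $a'\gamma'\ge w$, so the bound is negative.

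Suppose that $I_j$ and $I_{j'}$ are both full for $c$ at this time. Their intersection is full and has length $w-(a+|j-j'|)\gamma$. Hence $|j-j'|\le1$. So at most $2q$ of the $a+1\ge2q+1$ windows are full, and at least one is not. By (10), none is full after the ladder.

Now let $[\alpha,\beta]\subseteq W_{k-1}$ have length at most $w-(a+1)\gamma$. It lies in $I_j$ for $j=\min(a,\lfloor\alpha/\gamma\rfloor)$, so by (9a) it is not full. This proves (12). For the last pair, (12) shows that $W_k$, which has length $w-(2q+1)$, is not full. The claim follows.

By (9a), $h_{k-1}=0$ implies $h_k=0$. So the schedule has decay time $s=R+1\le2R$. By (8),
$$3mrL=O\big(Lq^2(\log 4L)(q\log 2R+\log Q+\log\log 4L)\big),$$
so $n$ nodes suffice. Lemma 9 gives the bound $L/(8R)$. ∎

**6. Polymatroid intersection and limits of the results.** In a forest with infinite bounds, the vectors $\lambda_x$ are exactly the vectors $z$ which sum to zero on each component. Also $dx=w\lambda_x$, where $w$ is the potential of §3 for empty secrets. This vector is known to the reduction, and $0\le w\le D$.

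Add a large known constant $\Delta$ to every coordinate of $z$. Then $B(b)$ becomes the base polytope of a polymatroid. The equations become $z(Y)=\Delta|Y|$ for each component $Y$, and with $z\ge0$ they describe the bases of a second, known, polymatroid. Thus Theorems 3 and 4 also apply to finding a maximum-weight common base of two polymatroids.

Two features of the model cannot simply be dropped. The width must be limited: a call of width $D$ and range 1 solves our examples, by using one copy of $V$ for each level set, as in the unfolding of [7]. The oracle must also have some freedom in choosing certificates, since a helpful oracle could encode all of $b$ in their digits.

The values of our functions have $O(n\log(qRDn))$ digits. This is polynomial, but the values themselves are exponentially large. The proofs therefore give no bound for matroids, or for functions with polynomially bounded values. Nor do they apply to ordinary network flows, where nothing is hidden from the algorithm.
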